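\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Newton's and Traub's Methods on Random Generalized Absolute Value Equations: Exact Orders, Doubly Logarithmic Termination and Stalling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the generalized Newton and Traub methods solve $Ax-|Bx|=d$ when $BA^{-1}$ has prescribed singular values and random singular vectors. Let $r$ be the root mean square of these singular values. With high probability Newton's method has order $p=3/2$ and Traub's method has order $p=2$. If $r\le 1/2$, each method, started at zero, reaches the exact solution after $\log_p(\log n/\log(1/r))+O(1)$ iterations, even if $\|BA^{-1}\|$ is as large as $n^{1/4}$. If $r$ is close to $1$, both stall for polynomially many iterations, even if $\|BA^{-1}\|<1$. A bounded number of preliminary Picard steps restores the doubly logarithmic count for every fixed $r<1$. When $\|BA^{-1}\|$ is bounded away from $1/3$ from below, $O(\log\log n)$ iterations suffice for all starting points simultaneously.
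\end{abstract}

\section{Introduction}
This paper concerns the number of iterations that Newton-type methods need for the new generalized absolute value equation (NGAVE)
\begin{equation}\label{ngave}
Ax-|Bx|=d,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $d\in\R^n$, the absolute value being taken entrywise. For $B=I$ this is the absolute value equation (AVE), which is equivalent to the linear complementarity problem \cite{survey}. Wu \cite{Wu} introduced \eqref{ngave} and showed that it has exactly one solution for every $d$ when $S=BA^{-1}$ satisfies $\|S\|<1$.

Mangasarian \cite{Man} proposed the generalized Newton method (GNM) for the AVE and proved linear convergence for $\|A^{-1}\|<1/4$. Bello Cruz et al.\ \cite{BFP} raised the constant to $1/3$, and Griewank et al.\ \cite{GBRS} found cycles at norms just above $1/2$. Haghani \cite{Hag} added Traub's second step \cite{Traub}, which reuses the Jacobian. Khaldi and Achache carried GNM and Picard's method over to the NGAVE (see the account in \cite{KD}). Kumar and Dhar \cite{KD} did the same for the generalized Traub method (GTM), proving linear convergence for $\|A^{-1}\|\|B\|<1/4$. They also proposed a modified Picard method (MPM), which takes two Picard steps at a time.

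These theorems do not account for what is observed. In \cite{Man,KD}, problems with a thousand or more unknowns are solved in a handful of iterations. A convergent run of GNM is known to be finite \cite{Guo}, but the available bounds on its length are linear in $n$ and need further structure \cite{RR,Tang}. The recent bound for a single-flip variant is also linear \cite{CX}. Nor do the theorems show whether Traub's second step raises the order of convergence, which is its purpose for smooth equations.

We answer both questions for typical instances. We keep arbitrary data $A_0,B_0,d_0$, rotate the two sides of the equation at random, and put $r=\|S\|_F/\sqrt n$. We treat the method with $m$ steps per Jacobian, so that $m=1$ is GNM and $m=2$ is GTM. With high probability the following statements hold.
\begin{enumerate}
\item The method has order exactly $p=1+m/2$, in place of the order $1+m$ of the smooth theory (Theorem~\ref{thm:order}). For fixed $n$ the last step is exact, so the order describes errors between a constant and a negative power of $n$.
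\item It reaches the exact solution after $\log_p(\log n/\log(1/r))+O(1)$ iterations. This is both an upper and a lower bound. It holds from the zero vector for GNM and GTM if $r\le1/2$, and after a bounded number of MPM iterations for every fixed $r<1$ (Theorem~\ref{thm:count}).
\item In the range covered by the convergence theorems above, $O(\log\log n)$ iterations suffice from every starting point (Theorem~\ref{thm:all}).
\item For $r$ close to $1$, the iterates of GNM and GTM started at zero stay nearly orthogonal to the solution for $n^{1/100}$ iterations (Theorem~\ref{thm:stall}). Thus $\|S\|<1$ does not ensure fast convergence even on typical instances.
\end{enumerate}

Several ideas come from elsewhere. Fractional orders, and $3/2$ in particular, occur in convergence estimates for policy iteration \cite{SR} and for semismooth Newton methods in function spaces \cite{Ulb}. Revealing a random matrix one product at a time is the conditioning method of Bolthausen \cite{Bol}, applied to Haar matrices in \cite{RSF}. Counting by sign invariance is classical in the average-case theory of complementarity problems \cite{Todd}. The number $r$ is the outer radius in the single ring theorem \cite{GKZ}, although we do not use that theorem. The main step here is to show that an entire run, including its exact linear solves and its discontinuous choice of Jacobians, stays extremely close to a random subspace of small dimension.

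Section 2 describes the model and collects the tools. Section 3 contains the theorems and their proofs, Section 4 gives examples, and Section 5 concludes. Table~\ref{tab} compares the results with earlier ones.

\begin{table}[htbp]
\centering\small
\caption{Convergence results for GNM and GTM. The last four rows hold with high probability.}\label{tab}
\begin{tabular}{llll}
\hline
Work & Method & Hypothesis & Result\\
\hline
\cite{Man,BFP} & GNM, $B=I$ & $\|A^{-1}\|<1/3$ & linear convergence\\
\cite{RR} & GNM, $B=I$ & e.g.\ $\|A^{-1}\|_\infty<1/2$ & at most $n+1$ iterations\\
\cite{KD} & GTM & $\|A^{-1}\|\|B\|<1/4$ & linear convergence\\
Theorem~\ref{thm:count} & both, zero start & $r\le1/2$ & $\log_p\frac{\log n}{\log(1/r)}+O(1)$ iterations\\
Theorem~\ref{thm:count} & both, MPM start & $r\le1-\delta$ & the same count\\
Theorem~\ref{thm:all} & both, every start & $\|S\|\le1/3-\delta$ & $O(\log\log n)$ iterations\\
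Theorem~\ref{thm:stall} & both, zero start & $r_*\le r\le1-\delta$ & more than $n^{1/100}$ iterations\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
The following notation is fixed.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $\mathbf e_i$, and $v_W$ is the restriction of $v$ to an index set $W$.
\item $D(v)=\diag(\sign v)$, with $\sign0=0$. The angle between $a$ and $b$ is $\angle(a,b)\in[0,\pi]$.
\item $g$ is a standard Gaussian vector and $g_v=\ip gv$.
\item The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that depend only on the fixed parameters $\delta,m,s$ introduced below. The dimension $n$ is large in terms of these parameters.
\end{itemize}

\paragraph{The random model.}
Let $A_0$ be nonsingular, put $M=B_0A_0^{-1}$, and suppose $Md_0\ne0$. Let $U,V$ be independent Haar distributed orthogonal matrices, and set
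\[
A=UA_0,\qquad B=VB_0,\qquad d=Ud_0,\qquad S=BA^{-1}=VMU^T.
\]
The singular values of $A$, $B$ and $S$ are those of $A_0$, $B_0$ and $M$. We fix $\delta>0$ and assume throughout that
\begin{equation}\label{standing}
\|S\|\le n^{1/4},\qquad \frac1n\le r:=\frac{\|S\|_F}{\sqrt n}\le1-\delta .
\end{equation}
All estimates are uniform over such data. Taking $B_0=I$, substituting $x'=Vx$ and conditioning on an isotropic $d_0$, we recover the AVE whose matrix has prescribed singular values and Haar singular vectors, with an independent isotropic right-hand side.

The maps $z=Bx$ and $x=A^{-1}(|z|+d)$ identify the solutions of \eqref{ngave} with those of
\begin{equation}\label{zeq}
z=S(|z|+d).
\end{equation}

\begin{theorem}[\cite{Mec,Ver}]\label{thm:conc}
The following hold with absolute constants.
\begin{enumerate}
\item[(i)] Let $f$ be $K$-Lipschitz on the unit sphere of $\R^n$, or on $SO(n)$ with the Frobenius metric. Under the uniform measure, $\Prob(|f-\E f|>t)\le Ce^{-ct^2n/K^2}$. If $f\ge0$, the mean may be replaced by $(\E f^2)^{1/2}$.
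\item[(ii)] An $n\times T$ standard Gaussian matrix $G$ with $T\le n^{1/4}$ satisfies $\|G^TG/n-I\|\le n^{-1/4}$ with probability at least $1-Ce^{-c\sqrt n}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Vapnik--Chervonenkis {\cite[Theorem 12.5]{DGL}}]\label{thm:vc}
Suppose a class of sets cuts out at most $N$ subsets of any $n$ points. For $n$ independent samples, the empirical and true probabilities of all sets in the class differ by at most $t$, with probability at least $1-8Ne^{-nt^2/32}$.
\end{theorem}

We also use that the vectors of a $T$-dimensional subspace of $\R^n$ have at most $n^{CT}$ sign patterns, and that its unit sphere has a $t$-net of at most $(3/t)^T$ points for $t\le1$. For nonzero $a,b$ define
\[
\Phi(a,b;v,w)=\E[\sign g_a\,\sign g_b\;g_vg_w],\qquad
\Gamma(a,b;v)=\big(\E[(\sign g_a-\sign g_b)^2g_v^2]\big)^{1/2}.
\]

\begin{lemma}\label{lem:gauss}
Let $a,b$ be unit vectors and $\theta=\angle(a,b)$. For $0<\theta<\pi$,
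\begin{multline}\label{phi}
\Phi(a,b;v,w)=\Big(1-\frac{2\theta}\pi\Big)\ip vw+\frac2{\pi\sin\theta}\Big[\ip va\ip wb+\ip vb\ip wa\\
-\cos\theta\,\big(\ip va\ip wa+\ip vb\ip wb\big)\Big].
\end{multline}
For every $\theta$,
\begin{equation}\label{phi2}
\Phi(a,b;v,b)=\Big(1-\frac{2\theta}\pi\Big)\ip vb+\frac2\pi\sin\theta\,\ip va .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $c\theta^3\le\Gamma(a,b;b)^2\le\frac8{3\pi}\theta^3$;
\item[(ii)] $\Gamma(a,b;v)^2\le\frac8\pi\theta\|v\|^2$, and $\Gamma(a,b;v)^2\ge\frac4\pi\theta\|v\|^2$ if $v\perp b$ and $\theta\le\pi/2$;
\item[(iii)] $|\Phi(a,b;v,w)-\Phi(a',b;v,w)|\le\frac4\pi\angle(a,a')\|v\|\|w\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any centered Gaussian vector, the mean of $\sign g_a\sign g_b$ is $2/\pi$ times the arcsine of the correlation of $g_a$ and $g_b$. Take the covariance $I+t(vw^T+wv^T)$ and differentiate at $t=0$. The logarithmic derivative of the density is $g_vg_w-\ip vw$, which gives \eqref{phi} and then \eqref{phi2}.

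Since $\Gamma^2=2\|v\|^2-2\Phi(a,b;v,v)$, we obtain $\Gamma(a,b;b)^2=\frac4\pi(\theta-\sin\theta\cos\theta)$, hence (i), and also the lower bound in (ii). The event $\sign g_a\ne\sign g_b$ has probability $\theta/\pi$ and depends only on the direction of the projection of $g$ onto a plane. Given this event, $g_v$ therefore has second moment at most $2\|v\|^2$. This proves the upper bound in (ii). By Cauchy--Schwarz, the difference in (iii) is at most $\frac12\Gamma(a,a';v)\Gamma(a,a';w)$.
\end{proof}

\begin{lemma}\label{lem:count}
Put $u(S,d)=(I-S)^{-1}Sd$. Its direction is uniformly distributed, and the expected number of solutions of \eqref{zeq} is $1$. For every measurable set $\mathcal E$,
\begin{equation}\label{palm}
\Prob\big(\text{some solution $z$ has }(D(z)S,d)\in\mathcal E\big)\le\Prob\big((S,d)\in\mathcal E\mid u(S,d)>0\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the diagonal matrix of singular values of $S$ in decreasing order. Its last entry is below $1$. The polynomial $\det(I-Q\Sigma)$ is therefore nonzero at both matrices $Q=\diag(-1,\dots,-1,\pm1)$, so it vanishes identically on neither component of the orthogonal group. Hence $I-S$ is almost surely invertible.

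For orthogonal $Q$, the pairs $(S,d)$, $(QS,d)$ and $(QSQ^T,Qd)$ have the same law. Since $u(QSQ^T,Qd)=Qu(S,d)\ne0$, the direction of $u$ is uniform. Almost surely, then, the solutions are in bijection with the matrices $D=\diag(\pm1)$ for which $u(DS,d)>0$, through $z=Du(DS,d)$. The expected number of such $D$ with $(DS,d)\in\mathcal E$ is $2^n\Prob((S,d)\in\mathcal E,\ u>0)$, and $\Prob(u>0)=2^{-n}$.
\end{proof}

\section{Main Results}
We first state the methods and locate their iterates near a random subspace. We then find the order and the iteration count, treat arbitrary starting points, and prove the stalling theorem.

\subsection{The Methods}
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: The $m$-step method (GNM for $m=1$, GTM for $m=2$)}

Given $x_0$, repeat for $k=0,1,2,\dots$ until $x_k$ solves \eqref{ngave}.
\begin{enumerate}
\item Set $D=D(Bx_k)$ and $y^0=x_k$.
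\item For $j=0,\dots,m-1$, set $y^{j+1}=y^j-(A-DB)^{-1}(Ay^j-|By^j|-d)$.
\item Set $x_{k+1}=y^m$.
\end{enumerate}
\end{minipage}}
\end{center}
Write $z_k=Bx_k$. Within one iteration put $z^j=By^j$ and $\psi(v)=|v|-Dv$. The map $\psi$ is $2$-Lipschitz, $A-DB$ is invertible exactly when $I-SD$ is, and
\begin{equation}\label{inner}
z^{j+1}=S\big(Dz^{j+1}+\psi(z^j)+d\big),\qquad \psi(z^0)=0 .
\end{equation}
Picard's method from zero has the iterates $\xi_0=0$, $\xi_{k+1}=S(|\xi_k|+d)$ in these coordinates, and MPM produces every second one. If $x_0=0$, then $D=0$ in the first iteration and $z_1=\xi_m$.

For a solution $x^*$ write $z^*=Bx^*$, $D^*=D(z^*)$, $\theta_k=\angle(z_k,z^*)$, $e^j=z^j-z^*$ and $\epsilon_j=\|e^j\|$. Subtracting \eqref{zeq} from \eqref{inner} gives
\begin{equation}\label{err}
e^{j+1}=S(De^{j+1}+h_j),\qquad h_j=\psi(z^j)-\psi(z^*).
\end{equation}
Here $\|h_j\|\le2\epsilon_j$ and
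\begin{equation}\label{hj}
h_0=(D-D^*)z^*,\qquad h_j=(D^*-D)e^j+(D(z^j)-D^*)z^j .
\end{equation}
If $D=D^*$, the next iterate is $x^*$.

\subsection{The Iterates Lie Near a Random Subspace}
Set
\[
L=\lceil n^{1/100}\rceil,\quad J=L^3,\quad T=L^5,\quad \tau=e^{-L^2},\quad \eta=n^{-1/10},\quad q=r+\eta\le1-\delta/2 .
\]
A \emph{pattern} is a list of at most $2T$ diagonal positions, each with a value in $\{-1,0,1\}$. A matrix is \emph{admissible for $a$} if it arises from $D(a)$ by overwriting entries according to a pattern. For a subspace $E$, let $\mathcal W(E)$ consist of the sums of at most three terms $\Delta v$, where $v\in E$ and $\Delta$ is admissible for some vector of $E$. We call $E$ \emph{regular} if it has the following three properties.
\begin{enumerate}
\item[(R1)] For all $w,w'\in\mathcal W(E)$,
\begin{gather*}
\big|\|Sw\|-r\|w\|\big|\le\eta\|w\|,\qquad |\ip{Sw}{Sd}|\le\eta\|w\|\|Sd\|,\\
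|\ip{Sw}{Sw'}-r^2\ip w{w'}|\le\eta\|w\|\|w'\| .
\end{gather*}
\item[(R2)] If $\Delta,\Delta'$ are admissible for nonzero $a,b\in E$ respectively, then for all $v,w\in E$,
\[
|\ip{\Delta v}{\Delta'w}-\Phi(a,b;v,w)|\le\eta^2\|v\|\|w\| .
\]
In particular $\big|\|(\Delta-\Delta')v\|-\Gamma(a,b;v)\big|\le2\eta\|v\|$.
\item[(R3)] Every nonzero $v\in E$ has fewer than $2T$ entries of size at most $\tau\|v\|$.
\end{enumerate}

\begin{lemma}\label{lem:haar}
Let $k\le n$ and $v_t=Sw_t$ for $1\le t\le k$, where $w_t$ is a measurable function of $U,v_1,\dots,v_{t-1}$. Then $v_1,\dots,v_k$ lie in a uniformly distributed $k$-dimensional subspace that is independent of $U$.
\end{lemma}
\begin{proof}
Condition on $U$. Apply Gram--Schmidt to the vectors $MU^Tw_t$, choosing a new direction by a fixed rule when a dependence occurs. This gives orthonormal $b_1,\dots,b_k$, with $b_t$ determined by $Vb_1,\dots,Vb_{t-1}$. Given these earlier images, $Vb_t$ is uniform on the unit sphere of their orthogonal complement. Thus $(Vb_t)$ is a uniform orthonormal frame for every value of $U$, and its span contains each $v_t$.
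\end{proof}

\begin{lemma}\label{lem:reg}
A uniformly distributed $T$-dimensional subspace $E$, independent of $U$, is regular with probability at least $1-2e^{-TL^2/2}$.
\end{lemma}
\begin{proof}
(R1) Condition on $E$. There are at most $n^{CT}$ admissible matrices. Hence the sums of at most six terms $\Delta v$ lie in a union of $n^{CT}$ subspaces of dimension at most $6T$. For a fixed unit vector $w$, the vector $U^Tw$ is uniform on the sphere, and
\[
\|Sw\|=\|MU^Tw\|,\qquad \ip{Sw}{Sd}=\ip{U^Tw}{M^TMd_0}.
\]
The first function has mean square $r^2$ and Lipschitz constant $\|S\|$. The second has mean zero and Lipschitz constant at most $\|S\|\|Sd\|$. Apply Theorem~\ref{thm:conc}(i) on a $1/n$-net of each subspace. The first two inequalities of (R1) then hold on the whole union with $\eta/3$ in place of $\eta$, except with probability $n^{CT}e^{-cn^{3/10}}$. Polarization gives the third.

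(R2) Realize $E$ as the range of an $n\times T$ Gaussian matrix $G$, and assume the conclusion of Theorem~\ref{thm:conc}(ii). For unit vectors $\alpha,\beta,\nu\in\R^T$ let $f(g)=\sign g_\alpha\sign g_\beta\,g_\nu^2$. Each set $\{\pm f>t\}$ is a Boolean combination of boundedly many half-spaces, so these sets cut out at most $n^{CT}$ subsets of $n$ points. By Theorem~\ref{thm:vc}, their empirical probabilities over the rows of $G$ are all accurate to $n^{-1/4}$, except with probability $n^{CT}e^{-\sqrt n/32}$.

Put $\omega=n^{-1/4}\log^2n$. Integrating over $0\le t\le\log^2n$ shows that the empirical mean of $f$, truncated at $\pm\log^2n$, is accurate to $O(\omega)$. Take $\alpha=\beta=\nu$ and subtract from $\|G\nu\|^2/n=1+O(n^{-1/4})$. This shows that the empirical mean of $(g_\nu^2-\log^2n)_+$ is $O(\omega)$. So the empirical mean of $f$ itself is $\Phi(\alpha,\beta;\nu,\nu)+O(\omega)$, and changing $4T$ signs alters it by $O(T\log^2n/n+\omega)$. The map $G/\sqrt n$ is within $n^{-1/4}$ of an isometry onto $E$. Lemma~\ref{lem:gauss}(iii) and polarization now give (R2), since $\omega=o(\eta^2)$.

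(R3) We have $\|G\|\le2\sqrt n$. If (R3) fails, some point $\alpha$ of a fixed $\tau$-net of the sphere has $|(G\alpha)_i|\le4\tau\sqrt n$ for $2T$ indices. This has probability at most
\[
(3/\tau)^Tn^{2T}(4\tau\sqrt n)^{2T}=(48n^3\tau)^T\le e^{-TL^2/2}.
\]
The other failure probabilities are much smaller, because $TL^2=O(n^{0.07})$.
\end{proof}

Rounding a vector can change its signs, so an approximate run of Algorithm 1 need not follow the exact one. We deal with this by allowing corrections and taking a union bound over all of them.

A \emph{derivation} is a sequence $v_0=0,v_1,v_2,\dots$ of at most $T$ steps $v_t=Sw_t$. Each $w_t$ is either a coordinate vector or a sum of at most three terms $\pm\Delta v_i$, with $d$ possibly added. Here $i<t$, and $\Delta$ is admissible for some $v_j$ with $j<t$. At most $L$ different nonempty patterns may be used in the whole derivation.

A derivation is specified by its indices, signs and patterns, for which there are at most $n^{CTL}$ choices. For each choice, Lemmas~\ref{lem:haar} and~\ref{lem:reg} apply. Since $\log n=o(L)$, we conclude:
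\begin{equation}\label{good}
\text{with probability at least $1-e^{-L}$, every derivation lies in a regular subspace.}
\end{equation}

\begin{lemma}\label{lem:track}
The following hold with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] The NGAVE has exactly one solution. After scaling $d$ so that $\|z^*\|=1$, we have $\min_i|z_i^*|\ge n^{-3}$.
\item[(b)] Start Algorithm 1 at $z_0=\xi_s$, where $0\le s\le J$. Suppose that $k<L$ and that $z_1,\dots,z_k$ are defined and have norm at least $1/n$. Then the next iteration is well defined. The vectors $z^*,\xi_0,\dots,\xi_J$ and all inner iterates of the first $k+1$ iterations have norm at most $n^C$ and lie within $\tau^3$ of one regular subspace.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the event in \eqref{good}.

(a) The vectors $\xi_0,\dots,\xi_{J+1}$ form a derivation. By (R1), $\|\xi_{k+1}-\xi_k\|\le q^k\|Sd\|$ for $k\le J$. Put $\hat z=\xi_J$. From $Sd=\xi_{J+1}-S|\hat z|$ we get $\|Sd\|\le3\|\hat z\|$. By (R3), the set $Z=\{i:|\hat z_i|\le\tau\|\hat z\|\}$ has fewer than $2T$ elements.

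Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$ that agree with $D(\hat z)$ outside $Z$. For $j\le L$ and vertices $\Delta_1,\dots,\Delta_j$ of $\mathcal D$, we may extend the derivation by $S\mathbf e_i,\ S\Delta_2S\mathbf e_i,\dots$ for any $i$. By (R1), each column of $S\Delta_j\cdots S\Delta_1$ has norm at most $\|S\|q^{j-1}$. Therefore
\begin{equation}\label{prod}
\|S\Delta_j\cdots S\Delta_1\|\le nq^{j-1}.
\end{equation}
By convexity this holds for all $\Delta_1,\dots,\Delta_j\in\mathcal D$. For $j=L$ the bound is below $1/2$. Hence the largest norms of such products, summed over all lengths, total at most $Cn$.

As long as the Picard iterates stay within $\tau\|\hat z\|$ of $\hat z$, we have $\xi_{k+2}-\xi_{k+1}=S\Delta(\xi_{k+1}-\xi_k)$ with $\Delta\in\mathcal D$. The path from $\xi_J$ onwards thus has length at most $Cnq^J\|Sd\|\le\tau^4\|\hat z\|$. It never leaves that ball, and it converges to a solution $z^*$.

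The number $N$ of solutions has mean $1$, so $\Prob(N\ge2)\le\Prob(N=0)\le e^{-L}$. A uniform unit vector has an entry smaller than $n^{-3}$ with probability $O(n^{-3/2})$. The last claim of (a) now follows from \eqref{palm}.

(b) We extend $\xi_0,\dots,\xi_J$ by $mJ$ steps and at most one pattern per iteration, so that every inner iterate is within $\tau^3$ of a vector of the derivation. Suppose this has been done up to $z_k$, with approximant $\tilde z_k$ (and $\tilde z_0=z_0$). For $k\ge1$, the signs of $z_k$ and $\tilde z_k$ can differ only at entries of $\tilde z_k$ of size at most $\tau^3\le\tau\|\tilde z_k\|$. By (R3), the \emph{exact} matrix $D=D(z_k)$ is admissible for $\tilde z_k$.

The argument for \eqref{prod}, with this single matrix, gives $\|(SD)^j\|\le nq^{j-1}$ for $j\le J$. Thus $\|(SD)^J\|\le\tau^4$, and $I-SD$ is invertible with $\|(I-SD)^{-1}\|\le Cn$. Put $\tilde z^0=0$. Obtain $\tilde z^{j+1}$ by applying the map $v\mapsto S(Dv+|\tilde z^j|-D\tilde z^j+d)$ to zero $J$ times. These are derivation steps, and
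\[
\tilde z^{j+1}=\big(I-(SD)^J\big)(I-SD)^{-1}S\big(\psi(\tilde z^j)+d\big).
\]
Comparison with \eqref{inner} gives $\|z^j\|\le n^C$ and $\|z^j-\tilde z^j\|\le n^C\tau^4\le\tau^3$ for $1\le j\le m$. Every derivation used has at most $(mL+2)J+1\le T$ steps.
\end{proof}

In Sections \ref{sec:order} and \ref{sec:stall} we work on the event of Lemma~\ref{lem:track}, with $\|z^*\|=1$. We may then apply (R1) and (R2) to the vectors listed in (b), and to combinations of boundedly many of them with coefficients at most $n$. If such a vector $a$ has norm at least $1/n$, then $D(a)$ is admissible for its approximant, as in the proof above. In view of Lemma~\ref{lem:gauss}(iii), these replacements cause additive errors of at most $\tau$. We omit those errors, since they are only compared with quantities bounded below by a fixed negative power of $n$.

Three consequences of (R1) will be used. First, \eqref{err} gives
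\begin{equation}\label{two}
\tfrac12(r-\eta)\|h_j\|\le\epsilon_{j+1}\le\frac q{1-q}\|h_j\| .
\end{equation}
Second, $\|Sd\|^2=1-r^2+O(\eta)$, and by induction, for fixed $s$,
\begin{equation}\label{pic}
\|\xi_s-z^*\|\le q^s,\qquad \|\xi_s\|^2=1-r^{2s}+O(\eta).
\end{equation}
Third, an error cannot point along $z^*$. Let $e=Sw$ be one of the errors $e^j$ or $\xi_s-z^*$, with $j,s\ge1$, and suppose $r\ge n^{-1/30}$. Then $\|w\|\le\|e\|/(r-\eta)$. Since $z^*=Sd+S|z^*|$,
\[
|\ip e{z^*}|\le2\eta\|w\|+q\|e\|\le(1-\delta/3)\|e\| .
\]
So the component $e_\perp$ of $e$ orthogonal to $z^*$ satisfies
\begin{equation}\label{trans}
\|e_\perp\|\ge c\|e\|,\qquad\text{and}\qquad \angle(z^*+e,z^*)\ge c\|e\|\quad\text{if }\|e\|<1 .
\end{equation}

\subsection{Order and Iteration Count}\label{sec:order}
Put $p=1+m/2$.

\begin{theorem}\label{thm:order}
There are $\theta_\circ,C_1>0$, depending only on $\delta$, with the following property. In the situation of Lemma~\ref{lem:track}(b), suppose $\|z_k\|\ge1/n$ and $n^{-3}\le\theta_k\le\theta_\circ$. Then $\|z_{k+1}\|\ge1/2$ and
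\begin{equation}\label{upper}
\theta_{k+1}\le\big[C_1q(\sqrt{\theta_k}+\eta)\big]^m\theta_k\le\theta_k/2 .
\end{equation}
If in addition $r$ and $\theta_k$ are at least $n^{-1/30}$, then
\begin{equation}\label{order}
C_1^{-m}r^m\theta_k^{\,p}\le\theta_{k+1}\le C_1^mr^m\theta_k^{\,p}.
\end{equation}
\end{theorem}
\begin{proof}
Write $\theta=\theta_k$. The constants in this proof do not depend on $m$. Let $tz_k$ be the projection of $z^*$ onto the line through $z_k$. Wherever $D$ and $D^*$ differ, $|z^*|\le|z^*-tz_k|$ entrywise. By (R2) and Lemma~\ref{lem:gauss}(ii),
\[
\|h_0\|\le\|(D-D^*)(z^*-tz_k)\|\le C(\sqrt\theta+\eta)\theta .
\]
Suppose $j\ge1$ and $\epsilon_j\le\theta$. Then $\angle(z^j,z^*)\le2\epsilon_j$. Wherever $D(z^j)$ and $D^*$ differ, $|z^j|\le|e^j|$ entrywise. Hence \eqref{hj} and (R2) give
\begin{equation}\label{rem}
\|h_j-(D^*-D)e^j\|\le\|(D(z^j)-D^*)e^j\|\le C(\sqrt{\epsilon_j}+\eta)\epsilon_j .
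\end{equation}
Also $\|(D^*-D)e^j\|\le C(\sqrt\theta+\eta)\epsilon_j$. By \eqref{two} and induction, if $\theta_\circ$ is small then
\[
\epsilon_j\le\big[Cq(\sqrt\theta+\eta)\big]^j\theta\le\theta\qquad(1\le j\le m).
\]
Since $\theta_{k+1}\le2\epsilon_m$, this proves \eqref{upper}.

Now let $r,\theta\ge n^{-1/30}$, so that $\eta=o(r)$ and $\eta=o(\theta^{3/2})$. The upper bound in \eqref{order} follows from \eqref{upper}. By (R2) and Lemma~\ref{lem:gauss}(i), $\|h_0\|\ge c\theta^{3/2}$, so $\epsilon_1\ge cr\theta^{3/2}$. For $j\ge1$, split $e^j$ into its components along and orthogonal to $z^*$. By (R2), Lemma~\ref{lem:gauss} and \eqref{trans},
\[
\|(D^*-D)e^j\|\ge\Gamma(z_k,z^*;e^j_\perp)-\epsilon_j\Gamma(z_k,z^*;z^*)-2\eta\epsilon_j\ge(c\sqrt\theta-C\theta^{3/2}-2\eta)\epsilon_j .
\]
Since $\epsilon_j\le C\theta^{3/2}$, the remainder in \eqref{rem} is at most $C\theta^{3/4}\epsilon_j$. For small $\theta_\circ$ we get $\|h_j\|\ge c\sqrt\theta\,\epsilon_j$, and then $\epsilon_{j+1}\ge cr\sqrt\theta\,\epsilon_j$ by \eqref{two}. Thus $\epsilon_m\ge(cr)^m\theta^{1+m/2}$, and \eqref{trans} completes the proof.
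\end{proof}

\begin{theorem}\label{thm:count}
There is an integer $s_0$, depending only on $\delta$, with the following property. Fix $m\ge1$ and assume one of these conditions:
\begin{enumerate}
\item[(i)] $x_0=0$, $m\in\{1,2\}$ and $r\le1/2$;
\item[(ii)] $x_0$ is the $s$-th Picard iterate from zero, for a fixed $s\ge s_0$;
\item[(iii)] $x_0=0$ and $m\ge s_0$.
\end{enumerate}
Then, with probability $1-O(1/n)$, Algorithm 1 is well defined and first reaches the unique solution of \eqref{ngave} after
\begin{equation}\label{formula}
\log_p\frac{\log n}{\log(1/r)}+O(1)
\end{equation}
iterations.
\end{theorem}
\begin{proof}
We may assume $C_1\ge2$ and $\theta_\circ\le C_1^{-4}$. In cases (i) and (iii) put $s=m$, so that $z_1=\xi_s$. Let $\kappa=1/(30s)$.

\emph{Step 1: entry.} We claim that an iterate with angle at most $\theta_\circ$ occurs after $O(1)$ iterations, and that the first such angle is at least $r^C$ if $r\ge n^{-\kappa}$.

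By \eqref{pic}, $\angle(\xi_s,z^*)\le\arcsin(q^s)$. If $r\ge n^{-\kappa}$, then $\eta=o(r^{2s})$, so $\|\xi_s-z^*\|\ge1-\|\xi_s\|\ge r^{2s}/3$. By \eqref{trans} and $r\le1-\delta$, the angle is then at least $r^C$. Choosing $s_0$ large proves the claim in cases (ii) and (iii). It also proves it in case (i) when $\angle(\xi_m,z^*)\le\theta_\circ$.

In the remaining case $r\ge c$. Put $\epsilon=\|z_k-z^*\|$. By \eqref{pic}, for $k=1$ we have $\epsilon\le0.51$ if $m=1$ and $\epsilon\le0.26$ if $m=2$. We use $q/(1-q)\le1+O(\eta)$ in \eqref{two}, together with Lemma~\ref{lem:gauss}(i) and $\|h_1\|\le2\epsilon_1$. On these two ranges,
\[
\|z_{k+1}-z^*\|\le2^{m-1}\sqrt{\tfrac8{3\pi}}\,(\arcsin\epsilon)^{3/2}+O(\eta)\le0.96\,\epsilon+O(\eta).
\]
So the angle falls to $\theta_\circ$ within $O(1)$ iterations.

We must check that it cannot jump too far. If $\theta_k>\theta_\circ$, then $\epsilon_1\ge c$ by \eqref{two} and Lemma~\ref{lem:gauss}(i). For $m=2$, (R2) shows that $\|h_1\|^2$ is within $O(\eta^2)$ of
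\[
\E\big(|g_{z^1}|-|g_{z^*}|-\sign(g_{z_k})\,g_{z^1-z^*}\big)^2 .
\]
This is a continuous function of three vectors, which we may take in $\R^3$. If it vanishes, then $g_{z^1}=g_{z^*}$ on the nonempty open set $\{g_{z_k}>0>g_{z^*}\}$, so $z^1=z^*$. By compactness $\|h_1\|\ge c$, and hence $\epsilon_2\ge c$. For either $m$, \eqref{trans} gives $\theta_{k+1}\ge c\ge r^C$. This proves the claim. Renumber the iterates so that the entry iterate is $z_0$.

\emph{Step 2: superlinear phase.} Suppose $r\ge n^{-\kappa}$, and put $\lambda_k=\log(1/(r^2\theta_k))$. While $\theta_k\ge n^{-1/30}$, \eqref{order} reads $|\lambda_{k+1}-p\lambda_k|\le m\log C_1$. Since $p-1=m/2$ and $\lambda_0\ge4\log C_1$,
\[
\tfrac12p^k\lambda_0\le\lambda_k\le\tfrac32p^k\lambda_0,\qquad 2\log(1/r)\le\lambda_0\le C\log(1/r).
\]
The first $k$ with $\theta_k<n^{-1/30}$ is therefore given by \eqref{formula}. No earlier iterate is the solution.

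\emph{Step 3: termination.} From then on, \eqref{upper} multiplies the angle by at most $Cn^{-1/60}$ per iteration. After $O(1)$ further iterations $\theta_k<n^{-3}$. By Lemma~\ref{lem:track}(a), $D(z_k)=D^*$, and the next iterate is $x^*$.

Finally, if $r<n^{-\kappa}$, then \eqref{upper} gains a factor $Cn^{-\kappa}$ in every iteration. The count is then $O(1)$, and so is \eqref{formula}. In all cases fewer than $L$ iterations are used, as Lemma~\ref{lem:track} requires.
\end{proof}

\begin{remark}
For fixed $r$, GTM needs asymptotically $\log(3/2)/\log2\approx0.585$ times as many factorizations as GNM. Two Newton steps have order $9/4$, so one Traub iteration gains less than two Newton iterations, while using half as many factorizations.
\end{remark}

\subsection{Arbitrary Starting Points}
In the next theorem the starting point may be chosen after seeing the instance.

\begin{theorem}\label{thm:all}
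Let $\|S\|\le1-\delta$ and fix $m\ge1$. With probability $1-O(1/n)$, Algorithm 1 reaches $x^*$ within $C\log\log n$ iterations from every $x_0$ with $\|B(x_0-x^*)\|\le c\|Bx^*\|$. If $\|S\|\le1/3-\delta$, the same holds for every $x_0\in\R^n$.
\end{theorem}
\begin{proof}
Normalize $\|z^*\|=1$ and assume Lemma~\ref{lem:track}(a). Put $R=(I-D^*S)^{-1}D^*S$, so that $\|R\|\le1/\delta$. We claim that with probability $1-O(1/n)$ its submatrices satisfy
\begin{equation}\label{rip}
\|R_{W'W}\|\le Ct^{2/9}\qquad\text{whenever } t\ge n^{-3/8}\text{ and }\|z^*_W\|,\|z^*_{W'}\|\le t .
\end{equation}
We may assume $t\le1$. By \eqref{palm}, it suffices to prove this for $(S,d)$ conditioned on $u>0$, with $R=(I-S)^{-1}S$ and with $\vartheta=u/\|u\|$ in place of $z^*$. The conditioned pair has the form $(QS'Q^T,Qd')$. Here $(S',d')$ has the unconditioned law, $\vartheta$ is independent of it and uniform on the positive part of the sphere, and, given both, $Q$ is Haar distributed subject to sending the direction of $u(S',d')$ to $\vartheta$.

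First we bound the sizes of the sets. Write $\vartheta=|g|/\|g\|$ and apply Theorem~\ref{thm:vc} to intervals. With probability $1-O(1/n)$, for every $a>0$ at most $(2a+n^{-1/4})n$ entries of $\vartheta$ are below $a/\sqrt n$. Taking $a=t^{2/3}$ shows that $\|\vartheta_W\|\le t$ implies $|W|\le4t^{2/3}n$.

Next we bound $\tr R$, which has its unconditioned law. By Lemma~\ref{lem:haar}, $(S')^k\mathbf e_i$ lies in a uniform $k$-dimensional subspace for $k\le n$. The $L^4$ norm of $\ip{\mathbf e_i}{(S')^k\mathbf e_i}$ is therefore at most $C(1-\delta)^k\sqrt{k/n}$, and this bound is trivial for $k>n$. Summing over $i$ and $k\ge1$ gives $\|\tr R\|_{L^4}\le C\sqrt n$. Thus $|\tr R|\le n^{3/4}$ with probability $1-O(1/n)$.

Now condition on $S',d',\vartheta$, and let $P$ project onto $\vartheta^\perp$. For fixed unit vectors $w,w'$, the variable $\ip{w'}{PRPw}$ has mean $O(n^{-1/4})$. It is a $C$-Lipschitz function of a Haar matrix of order $n-1$. As it involves the images of only two vectors, Theorem~\ref{thm:conc}(i) applies. There are $\exp(C\alpha n\log(e/\alpha))$ pairs of vectors in $1/4$-nets of all coordinate subspaces of dimension $\alpha n$. A union bound gives, with probability $1-O(1/n)$,
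\[
\|(PRP)_{W'W}\|\le C\alpha^{1/3}\qquad\text{for all }\alpha\ge n^{-1/4}\text{ and }|W|,|W'|\le\alpha n .
\]
For the sets in \eqref{rip}, replacing $PRP$ by $R$ changes this norm by at most $2t\|R\|$. This proves \eqref{rip}.

The rest is deterministic. Consider one iteration. Let $W_j$ be the set where $D(z^j)$ and $D^*$ differ, and put $\omega=\|z^*_{W_0}\|$ and $\omega^+=\|z^*_{W_m}\|$. With $\lambda=2\|S\|/(1-\|S\|)$, \eqref{err} and \eqref{hj} give
\[
\|z^*_{W_j}\|\le\epsilon_j\le\lambda^j\omega\qquad(1\le j\le m).
\]
By \eqref{inner}, $D^*e^m=Rh$ with $h=(D-D^*)z^m+\psi(z^{m-1})$. This vector is supported on $W_0\cup W_{m-1}$ and has norm at most $C\omega$. Hence \eqref{rip} yields
\[
\omega^+\le\|e^m_{W_m}\|\le C\max(\omega,n^{-3/8})^{2/9}\,\omega .
\]
Starting from $\omega\le c$, we reach $\omega<n^{-3}$ in $O(\log\log n)$ iterations. Then $W_0$ is empty and the next iterate is $x^*$. Initially $\omega\le\|z_0-z^*\|$, which proves the first assertion. If $\|S\|\le1/3-\delta$, then $\lambda\le1-\delta$. Since $\omega\le1$ always and $\omega^+\le\lambda^m\omega$, every run reaches $\omega\le c$ in $O(1)$ iterations.
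\end{proof}

\subsection{Stalling}\label{sec:stall}
Some restriction on $r$ is necessary in Theorem~\ref{thm:count}(i).

\begin{theorem}\label{thm:stall}
There are absolute constants $r_*<1$ and $C_*$ with the following property. Let $r_*\le r\le1-\delta$, $m\in\{1,2\}$ and $x_0=0$. With probability $1-O(1/n)$, the first $\lfloor n^{1/100}\rfloor$ iterations of Algorithm 1 are well defined, and
\[
|\cos\theta_k|\le C_*\sqrt{1-r^2}\le\tfrac12\qquad(2\le k\le n^{1/100}).
\]
\end{theorem}
\begin{proof}
Put $\zeta=\sqrt{1-r^2}$, which is small when $r_*$ is close to $1$. In this proof the implied constants are absolute. Since $\zeta^2\ge\delta$, we have $\eta=o(\zeta^j)$ for each fixed $j$. Recall that $\|Sd\|=\zeta+o(1)$.

Let $u_0=Sd/\|Sd\|$ and $u_k=z_k/\|z_k\|$ for $k\ge1$. If $m=1$, then $u_1=u_0$. If $m=2$, then $z_1=\|Sd\|(u_0+S|u_0|)$, and $\|u_0+S|u_0|\|^2=1+r^2+o(1)$ by (R1). In both cases $\|z_1\|\ge\zeta/2$ and $u_1=\alpha u_0+\beta S|u_0|$ with $\alpha,\beta\in[0,1]$. We prove by induction on $k$ that
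\begin{equation}\label{ind}
\begin{gathered}
|\ip{u_i}{u_j}|\le\tfrac1{10}\quad(1\le i<j\le k),\\
\|z_i\|\ge\tfrac12,\qquad \|u_i-SD(u_{i-1})u_i\|\le2\zeta\quad(2\le i\le k).
\end{gathered}
\end{equation}
This is empty for $k=1$. Assume it for $k$, and let $D=D(u_k)$.

\emph{Step 1: decorrelation.} Let $u$ be the direction of an inner iterate of the next iteration, of norm at least $1/2$, and suppose $\|u-SDu\|\le2\zeta$. We show that
\begin{equation}\label{decor}
\mu:=\max_{1\le l\le k}|\ip u{u_l}|=O(\zeta).
\end{equation}
By (R1), $\ip u{u_0}=O(\zeta)$. By (R1), (R2) and \eqref{phi2},
\[
|\ip u{u_1}|\le|\Phi(u_k,u_0;u,u_0)|+O(\zeta)\le\tfrac2\pi\mu+O(\zeta).
\]
For $2\le l\le k$, the same estimates and \eqref{ind} give
\[
\ip u{u_l}=r^2\Phi(u_k,u_{l-1};u,u_l)+O(\zeta).
\]
We use the inequality $|1-2\theta/\pi|\le|\cos\theta|$. If $l<k$, the vectors $u_{l-1},u_l,u_k$ have pairwise inner products of size at most $1/10$, and \eqref{phi} gives $|\Phi|\le\mu/4$. If $l=k$, then \eqref{phi2} gives $|\Phi|\le(\frac1{10}+\frac2\pi)\mu$. Altogether $\mu\le\frac34\mu+O(\zeta)$, which is \eqref{decor}.

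\emph{Step 2: Newton's step.} Let $y=z^1=S(Dy+d)$. By (R1) and (R2),
\[
\|y\|^2=r^2\|y\|^2+\zeta^2+O(\eta)(1+\|y\|^2),
\]
so $\|y\|=1+o(1)$. Since $y-SDy=Sd$, Step 1 applies to $y/\|y\|$. For $m=1$ this proves \eqref{ind} for $k+1$.

\emph{Step 3: Traub's step.} For $m=2$, put $w=z^2-y=S(Dw+\psi(y))$. Step 2 gave $\ip y{u_k}=O(\zeta)$. By (R2) and \eqref{phi2},
\[
\ip{\psi(y)}{Dy}=\Phi(u_k,y;y,y)-\|y\|^2+o(1)=-1+O(\zeta).
\]
By (R1), $\ip wy=r^2\ip{Dw+\psi(y)}{Dy}+O(\eta)(1+\|w\|)$. Therefore
\[
\zeta^2\ip wy=-1+O(\zeta)+O(\eta)\|w\| .
\]
It follows that $\|w\|\ge1/(2\zeta^2)$ and $\|z^2\|\ge1/(3\zeta^2)$. On the other hand, $z^2-SDz^2=S(\psi(y)+d)$ has norm at most $3$. So $u=z^2/\|z^2\|$ satisfies $\|u-SDu\|\le9\zeta^2\le2\zeta$. Step 1 proves \eqref{ind} for $k+1$.

\emph{Step 4: the angle to the solution.} For either $m$ we have shown $\ip{u_{k+1}}{u_k}=O(\zeta)$. Since $\|z^*-S|z^*|\|=O(\zeta)$, (R1), (R2) and \eqref{phi2} give
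\[
\cos\theta_{k+1}=r^2\Phi(u_k,z^*;u_{k+1},z^*)+O(\zeta)=r^2\Big(1-\frac{2\theta_k}\pi\Big)\cos\theta_{k+1}+O(\zeta).
\]
Hence $|\cos\theta_k|\le3/4$ implies $|\cos\theta_{k+1}|=O(\zeta)\le1/2$. To start the induction, note that $\ip{u_0}{z^*}=\zeta+o(1)$. This settles $m=1$. For $m=2$ it gives $|\cos\theta_1|\le(1+\zeta+o(1))/\sqrt{1+r^2}\le3/4$.
\end{proof}

\section{Examples}
The examples below are consequences of the theorems and involve no numerical experiments.

\begin{example}
Let $A_0=\operatorname{tridiag}(-1,4,-1)$, one of the test matrices of \cite{KD}. Let $B_0$ have independent $N(0,b^2/n)$ entries and let $d_0\ne0$. Then, in probability, $\|A^{-1}\|\|B\|\to b$ and
\[
r^2\to\frac{b^2}{2\pi}\int_0^{2\pi}\frac{dt}{(4-2\cos t)^2}=\frac{4b^2}{12^{3/2}},
\]
so $r\approx0.310\,b$. The condition $\|A^{-1}\|\|B\|<1/4$ covers $b<0.25$. Applied conditionally on $B_0$, Theorem~\ref{thm:count} shows that GTM needs $\log_2\log n+O(1)$ iterations from zero for $0<b\le1.6$. After a bounded number of MPM iterations, the same count holds for $0<b\le3.2$.
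\end{example}

\begin{example}
Consider the AVE in which $A$ is $a$ times a Haar orthogonal matrix, so that $r=\|S\|=1/a$. For every $a>1$ it is uniquely solvable for all right-hand sides. For $a\ge2$, GNM and GTM started at zero need a doubly logarithmic number of iterations. For fixed $a\in(1,1/r_*]$, both need more than $n^{1/100}$. Thus a bounded number of Picard steps changes the count from at least polynomial to doubly logarithmic.
\end{example}

\begin{example}
Let $B=I$, and let $A$ be a Gaussian matrix rescaled so that its smallest singular value is a constant above $1$. This resembles the construction in the experiments of \cite{Man}. Here $\|A^{-1}\|_F$ is bounded in probability, so $r$ is of order $n^{-1/2}$. Formula \eqref{formula} gives a number of iterations that is bounded independently of $n$.
\end{example}

\section{Conclusions}
On rotationally invariant instances of the NGAVE, the speed of Newton-type methods is governed by the root mean square $r$ of the singular values of $BA^{-1}$. The method with $m$ steps per Jacobian has order $1+m/2$, and its iteration count is given by \eqref{formula} up to an additive constant. Traub's second step therefore raises the order from $3/2$ to $2$. From the zero vector, GNM and GTM attain this count for $r\le1/2$ and stall for $r$ near $1$. A bounded number of modified Picard iterations removes the stalling for every fixed $r<1$.

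We have not located the transition between $1/2$ and $r_*$, or shown that it occurs at a single value. The exponent $1/100$ was not optimized, and it remains open whether the stalled methods converge at all.

\end{document}
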